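# The Exact Convergence Threshold of the Generator–Guardrail Minimax Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A guardrail classifier can be trained against a data generator that is held near a reference model by a KL penalty of weight $\beta$. Deng et al. (2025) proved that best-response training in this game converges linearly for sufficiently large $\beta$. Their proof needs $\beta$ to exceed eight times the number of possible texts. We show that the exact threshold is **$\beta=1$**. For every $\beta>1$, each round divides the classifier's exploitability by at least $\beta$, from any start of finite loss and without lower bounds on probabilities. This factor is optimal. For $\beta<1$, training fails from almost every start in every unrestricted binary game with a positive, label-informative reference and at least as many texts as seeds. We also determine the threshold of every bounded loss class, convex or not. Finally, for every $\beta>0$, the best error reduction that any algorithm can guarantee over convex classes with $N$ classifier trainings is **exactly $(1+\beta)^{-N}$**. A damped generator update attains it.

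## 1 INTRODUCTION

Guardrail models screen the inputs and outputs of large language models (LLMs), and labeled data for training them are scarce. The DuoGuard framework of Deng et al. (2025) obtains such data from a two-player game. A generator rewrites labeled seed examples to raise the classifier's log loss, subject to a KL penalty, and the classifier is retrained on the result. Their main theorem states that this game has a Nash equilibrium and that best responses converge to it linearly for suitable $\beta$.

The admissible range of $\beta$ is very restrictive. Their proof assumes lower bounds $\gamma$ on the classifier's probabilities, $\alpha$ on the probability of each generated text, and $\delta$ on the generator's normalizing constants. It then requires
$$4\delta^{-1}\beta^{-1}\gamma^{-1-1/\beta}\alpha^{-1}<1 .$$
If $\mathcal Z$ is the set of texts, then $\gamma\le 1/2$, $\alpha\le1/|\mathcal Z|$ and $\delta\le\gamma^{-1/\beta}$. The condition therefore forces $\beta>8|\mathcal Z|$, which is exponential in the text length.

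How much regularization does the training loop need, and what is the best one can do with less? Our contributions are the following.

- We prove global linear convergence of the unmodified updates for all $\beta>1$, with the optimal dimension-free factor $1/\beta$. This holds for any number of labels and any compact convex classifier class.
- We show that convergence can fail at $\beta=1$, and that failure is typical in the unrestricted binary game when $\beta<1$.
- We give a formula for the threshold of an arbitrary bounded loss class.
- For every $\beta>0$, we determine the exact minimax rate in the number of classifier trainings, including for randomized algorithms.

## 2 RELATED WORK

**Games for LLM Safety.** Deng et al. (2025) introduced the game studied here. Later attacker–defender work, such as Wen et al. (2026), proves safety properties of the equilibria of related games. We know of no sharper convergence analysis of the DuoGuard updates.

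**Regularized Best Responses.** Lascu et al. (2023) prove exponential convergence of a continuous-time best-response flow when both players are regularized. Lascu and Majka (2025) show that the best-response map contracts when the regularization dominates certain boundedness and Lipschitz constants. Our classifier is unregularized and its loss is unbounded.

The closest discrete-time result is that of Tsai et al. (2024) on Augustin's iteration, which at order $1+1/\beta$ is a special case of our dynamics. In our notation, they obtain the factor $2/\beta$ in Hilbert's projective metric, and hence convergence for $\beta>2$. They report numerical evidence for $\beta>1$. Our argument reaches $\beta>1$ by using exploitability in place of a metric.

**Relative Smoothness.** The damped update of Section 4.2 is a known mirror-descent step (Sokota et al., 2023; Munos et al., 2024), dual to conditional gradient (Bach, 2015). Given Lemma A.1, its factor $1/(1+\beta)$ is the one supplied by relative smoothness (Bauschke et al., 2017; Lu et al., 2018), and we claim no novelty for that upper bound. Those analyses allow entropic steps up to $1/(1+\beta)$, whereas a full best response has step $1/\beta$.

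Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) prove $\Omega(1/N)$ lower bounds without strong convexity, for a specially constructed kernel and for entropy, respectively. Our lower bound identifies the exact linear rate of the regularized game.

## 3 PROBLEM SETTING AND PRELIMINARIES

Let $\mathcal S$ be a finite set of seeds. Seed $s$ has probability $\rho(s)>0$ and a label $y_s$ from a finite set. Let $\mathcal Z$ be a finite set of texts, let $r(z|s)$ be the reference generator, and put $\Omega=\{(s,z):r(z|s)>0\}$.

We identify a generator $p$ with the joint law $\rho(s)p(z|s)$. Let $\mathcal P$ be the set of generators supported in $\Omega$, and $\mathcal P_+$ the set of those positive on $\Omega$. We write $\langle p,u\rangle=\mathbb E_p[u]$, with $0\cdot\infty=0$.

**Guardrail Models.** A classifier $q(y|z)$ has the loss vector $a_q(s,z)=-\log q(y_s|z)$. We use three levels of generality.

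- A *loss class* is a compact set $\mathcal A\subseteq[0,\infty]^\Omega$ that contains a finite vector.
- A *convex log-loss class* is a loss class $\{a_q:q\in\mathcal Q\}$ with $\mathcal Q$ compact and convex. Examples are all classifiers, and all classifiers with probabilities at least $\gamma$.
- The *unrestricted binary game* has labels $\pm1$, both of which occur, and allows all classifiers.

Put $H(p)=\min_{a\in\mathcal A}\langle p,a\rangle$, and let $\mathrm{BR}(p)$ be the set of minimizers. These are finite vectors when $p\in\mathcal P_+$.

**Regularized Generators.** The classifier minimizes, and the generator maximizes,
$$F(p,a)=\langle p,a\rangle-\beta\,\mathrm{KL}(p\|r).$$
For $u\in\mathbb R^\Omega$, define
$$\Phi(u)=\beta\sum_s\rho(s)\log\sum_z r(z|s)e^{u(s,z)/\beta},\qquad G(u)(z|s)\propto r(z|s)e^{u(s,z)/\beta}.$$
Then $\nabla\Phi=G$, and substitution gives the Gibbs identity
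$$F(p,u)=\Phi(u)-\beta\,\mathrm{KL}(p\|G(u))\qquad(p\in\mathcal P).\tag{1}$$
Thus $G(u)$ is the generator's unique best response, and $\Phi(u)$ is its payoff. Deng et al. identify $G(u)$ with the minimizer of their population preference-optimization objective.

## 4 METHOD

We study one family of updates, with a damping parameter $\eta\in(0,1]$:
$$p_t=G(u_t),\qquad a_t\in\mathrm{BR}(p_t),\qquad u_{t+1}=(1-\eta)u_t+\eta a_t.\tag{2}$$
For $\eta=1$, these are the best-response updates of Deng et al., and $u_t$ is the loss vector of the current classifier. They update both players simultaneously, so their even-indexed and odd-indexed classifiers form two copies of (2).

### 4.1 The Two-Player Game: Exact Threshold

**Definition 4.1.** A pair $(p^*,a^*)\in\mathcal P\times\mathcal A$ is a *Nash equilibrium* if
$$F(p,a^*)\le F(p^*,a^*)\le F(p^*,a)\qquad\text{for all }p\in\mathcal P,\ a\in\mathcal A.$$
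With $v=F(p^*,a^*)$, the *exploitability* of $u$ is $\Delta(u)=\Phi(u)-v$. For a classifier $q$, we write $\Delta(q)=\Delta(a_q)$.

**Theorem 4.2.** *For a convex log-loss class and any $\beta>0$, there is a unique Nash equilibrium $(p^*,a^*)$. Consider (2) with $\eta=1$, started at a finite $u_0\in\mathcal A$.*

**(a)** *If $\beta>1$, then for all $t\ge0$,*
$$\beta\,\mathrm{KL}(p^*\|p_t)\le\Delta(u_t)\le\beta^{-t}\Delta(u_0).$$
*Moreover, $\|u_t-a^*\|_\infty+\|p_t-p^*\|_1=O(\beta^{-t})$, with a constant depending on the game and the start. Both rates are sharp in the unrestricted binary game. In particular, for each $t$, the supremum of $\Delta(u_t)/\Delta(u_0)$ over games and starts is $\beta^{-t}$.*

**(b)** *Let $\beta\le1$. In the unrestricted binary game, suppose $r(\cdot|s)$ is positive and does not depend on $s$. Then no non-constant initial classifier leads to convergence to the equilibrium.*

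**(c)** *Let $\beta<1$. In the unrestricted binary game, suppose that $r$ is positive, that $|\mathcal Z|\ge|\mathcal S|$, and that text and label are not independent under $r$. Then the initial classifiers that lead to convergence to the equilibrium form a set of Lebesgue measure zero.*

For example, the uniform binary classifier has $\Phi(u_0)=\log2$, and $v\ge H(r)\ge0$. From this start, $\Delta(u_t)\le\beta^{-t}\log2$ for every $\beta>1$, whatever the seeds, texts and reference.

The threshold $1$ is the value, for the log loss, of a constant attached to every loss class:
$$\beta_c=\sup\left\{\frac{\langle p',a\rangle-H(p')}{\mathrm{KL}(p'\|p)}\;:\;p\ne p'\in\mathcal P_+,\ a\in\mathrm{BR}(p)\right\},\tag{3}$$
where $\sup\emptyset=0$. It measures how much excess loss a trained classifier can suffer per unit of distribution shift. It depends on $r$ only through $\Omega$.

**Theorem 4.3.** *Let $\mathcal A$ be any loss class.*

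**(a)** *If $\beta_c<\infty$, then an equilibrium exists for every $\beta>0$, and $p^*$ is unique. Let $u_0$ be a convex combination of finite vectors of $\mathcal A$. If*
$$\kappa:=\max\{1-\eta,\ \eta\beta_c/\beta\}\le1,$$
*then (2) satisfies*
$$\beta\,\mathrm{KL}(p^*\|p_t)\le\Delta(u_t)\le\kappa^t\Delta(u_0).$$

**(b)** *If $\mathcal A$ is bounded and $\beta<\beta_c$, then for some reference with support $\Omega$, the updates with $\eta=1$ have a cycle that alternates between two distinct generators.*

Thus $\beta_c$ is the exact threshold for every bounded class. The class need not be convex, although $\beta_c$ may then be infinite.

**Discussion.** The proof compares the old and new classifiers against the *new* generator. Let $K=\mathrm{KL}(p_{t+1}\|p_t)$, and let $\Psi$ be the payoff that $p_{t+1}$ guarantees. By (1), the old classifier's worst-case payoff exceeds $\Psi$ by at least $\beta K$. By (3), the new classifier's exceeds $\Psi$ by at most $\beta_cK$. The same divergence, with its arguments in the same order, appears in both bounds. No conversion to a norm is needed, so the dimension never enters. The proofs are in Appendices A.1–A.3.

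### 4.2 The Two-Player Game: Optimal Algorithm

Small values of $\beta$ call for damping. The generator update in (2) can be written as
$$p_{t+1}(z|s)\propto p_t(z|s)^{1-\eta}\,r(z|s)^{\eta}\,e^{\eta a_t(s,z)/\beta}.$$
This is a regularized best response with coefficient $\beta/\eta$, whose reference is a geometric mixture of $p_t$ and $r$.

> **Algorithm 1: Damped Two-Player Training**
>
> **Input:** a classifier $q_0\in\mathcal Q$ of finite loss, and a budget $N$.
>
> 1. Set $\eta=\beta/(1+\beta)$, $u_0=a_{q_0}$ and $\bar q_0=q_0$.
> 2. For $t=0,\dots,N-1$, train a best response $q_{t+1}$ to $G(u_t)$. Set $u_{t+1}=(1-\eta)u_t+\eta a_{q_{t+1}}$ and $\bar q_{t+1}=(1-\eta)\bar q_t+\eta q_{t+1}$.
> 3. Return $\hat p=G(u_N)$ and $\hat q=\bar q_N$.

We compare this with every algorithm that learns about $\mathcal Q$ through training. Such an algorithm knows the seeds, $\rho$, $r$, $\beta$ and $q_0$. In one *training call*, it submits any $p\in\mathcal P$ and receives the full table of a best response in $\mathcal Q$, with ties broken by least Euclidean norm. It may use randomness and unlimited computation.

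**Theorem 4.4.** *Fix $\beta>0$ and $N\ge1$.*

**(a)** *For every convex log-loss class, Algorithm 1 returns $\hat p$ and $\hat q\in\mathcal Q$ with*
$$\max\{\Delta(\hat q),\ \beta\,\mathrm{KL}(p^*\|\hat p)\}\le(1+\beta)^{-N}\Delta(q_0).$$

**(b)** *For every $\varepsilon\in(0,1)$ and every algorithm making $N$ training calls, there is a game with a convex log-loss class in which, with probability at least $1-\varepsilon$, the outputs satisfy*
$$\min\{\Delta(\hat q),\ \beta\,\mathrm{KL}(p^*\|\hat p)\}>(1-\varepsilon)(1+\beta)^{-N}\Delta(q_0).$$
*Here $\Delta(\hat q)$ is taken to be infinite if $\hat q\notin\mathcal Q$.*

For convex log-loss classes, Theorem 4.3(a) gives linear convergence whenever $\eta<\beta$. This bound on the damping is also sharp.

**Proposition 4.5.** *If $0<\beta<\eta\le1$, then for some convex log-loss class and some convex combination $u_0$ of its finite loss vectors, the generators in (2) form a non-constant periodic sequence.*

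## 5 CONCLUSION

The threshold for best-response guardrail training is $\beta=1$, independently of the size of the text space. Above it, the exact worst-case contraction factor is $1/\beta$. Damping gives the factor $1/(1+\beta)$ for every $\beta>0$, and no other use of classifier training guarantees a better one.

**Limitations.** Like the theorem we improve, our results concern exact population best responses on finite spaces. They do not describe the DuoGuard experiments, which also filter and accumulate data. Theorem 4.4(b) is a worst case over convex classes and over text spaces that grow with $N$. It does not exclude faster methods for a fixed, known class.

## References

- J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
- F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 2015.
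- H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.
- R. Bell and T. M. Cover. Game-theoretic optimal portfolios. *Management Science*, 1988.
- Y. Deng, Y. Yang, J. Zhang, W. Wang, and B. Li. Enhancing LLM safety through a theoretical minimax game lens. arXiv:2502.05163, 2025; AISTATS 2026.
- R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.
- R.-A. Lascu and M. B. Majka. Non-convex entropic mean-field optimization via Best Response flow. arXiv:2505.22760, 2025.
- R.-A. Lascu, M. B. Majka, and Ł. Szpruch. Entropic mean-field min-max problems via Best Response flow. arXiv:2306.03033, 2023.
- J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
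- R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*, 2023.
- C.-E. Tsai, G.-R. Wang, H.-C. Cheng, and Y.-H. Li. Linear convergence in Hilbert's projective metric for computing Augustin information and a Rényi information measure. arXiv:2409.02640, 2024.
- T. van Erven, M. D. Reid, and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *JMLR*, 2012.
- X. Wen et al. MAGIC: A co-evolving attacker-defender adversarial game for robust LLM safety. arXiv:2602.01539, 2026.

# Appendix

## A Theoretical Analysis

### A.1 Minimizer of the Classifier's Loss

Condition (4) below is the classical condition for log-optimality (Bell and Cover, 1988). Comparing the curvature of $H$ with that of entropy, as (3) does, is familiar from the theory of mixable losses (van Erven et al., 2012).

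**Lemma A.1.** *Consider a convex log-loss class and $p\in\mathcal P$. A classifier $q\in\mathcal Q$ with $\langle p,a_q\rangle<\infty$ is a best response to $p$ if and only if*
$$\mathbb E_p\left[\frac{q'(y_s|z)}{q(y_s|z)}\right]\le1\qquad\text{for all }q'\in\mathcal Q.\tag{4}$$
*All best responses have the same losses on the support of $p$. Moreover, $\beta_c\le1$.*

*Proof.* The right derivative of $\mathbb E_p\log((1-\theta)q+\theta q')$ at $\theta=0$ is $\mathbb E_p[q'/q]-1$, so (4) is necessary. Jensen's inequality shows that it is sufficient. Strict concavity of the logarithm gives the second claim.

Let $p,p'\in\mathcal P_+$, $a\in\mathrm{BR}(p)$ and $a'\in\mathrm{BR}(p')$. By Jensen's inequality and (4),
$$\langle p',a-a'\rangle-\mathrm{KL}(p'\|p)=\mathbb E_{p'}\log\frac{p\,e^{a-a'}}{p'}\le\log\mathbb E_p\,e^{a-a'}\le0 .$$
Hence $\beta_c\le1$. ∎

A small probability floor does not lower the threshold. Take binary labels, $\Omega=\mathcal S\times\mathcal Z$, $|\mathcal Z|\ge2$, and a floor $\gamma$ below both label probabilities. Let $p(\cdot|s)$ be uniform. Choose a nearby $p'\ne p$ that depends on $s$ only through $y_s$ and has uniform text marginal. The best responses are then the label posteriors. The numerator and denominator in (3) both equal the mutual information between text and label under $p'$, so $\beta_c=1$.

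### A.2 Nash Equilibrium

Throughout this subsection, $\beta_c<\infty$. Define
$$\mathcal K=\{u\in[0,\infty)^\Omega:\langle p,u\rangle\ge H(p)\text{ for all }p\in\mathcal P_+\},\qquad \Psi(p)=H(p)-\beta\,\mathrm{KL}(p\|r).$$
The set $\mathcal K$ is closed and convex, and it contains every finite vector of $\mathcal A$. It therefore contains all the iterates $u_t$.

#### A.2.1 Existence and Uniqueness

For $u\ge0$ and $(s,z)\in\Omega$, we have $\Phi(u)\ge\rho(s)\big(u(s,z)+\beta\log r(z|s)\big)$. So $\Phi$ has bounded sublevel sets in $\mathcal K$ and attains its minimum there, at some $u^*$. Let $p^*=G(u^*)\in\mathcal P_+$, and choose $a^*\in\mathrm{BR}(p^*)$.

First-order optimality of $u^*$ gives $\langle p^*,a^*-u^*\rangle\ge0$. The reverse inequality holds because $u^*\in\mathcal K$. Also, for every $p\in\mathcal P_+$,
$$\langle p,a^*-u^*\rangle\le\langle p,a^*\rangle-H(p)\le\beta_c\,\mathrm{KL}(p\|p^*).$$
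Fix $p'\in\mathcal P$, and take $p=p^*+\theta(p'-p^*)$ with small $\theta$ of either sign. The left side is $\theta\langle p',a^*-u^*\rangle$ and the right side is $O(\theta^2)$. Hence $\langle p',a^*-u^*\rangle=0$.

It follows that $F(\cdot,a^*)=F(\cdot,u^*)$. Thus $p^*=G(a^*)$, and $(p^*,a^*)$ is an equilibrium.

Saddle points are interchangeable: if $(p,a)$ is another equilibrium, so are $(p,a^*)$ and $(p^*,a)$. Then $p=p^*$ by (1). For a convex log-loss class, $a=a^*$ by Lemma A.1.

Finally, $\Psi(p)\le F(p,a^*)\le v$ for all $p$, and $F(p^*,u)\ge v$ for $u\in\mathcal K$. With (1), this gives
$$\Psi(p)\le v,\qquad \beta\,\mathrm{KL}(p^*\|G(u))\le\Delta(u)\qquad(p\in\mathcal P,\ u\in\mathcal K).\tag{5}$$

#### A.2.2 Convergence in Exploitability

*Proof of Theorem 4.3(a).* Put
$$K=\mathrm{KL}(p_{t+1}\|p_t),\qquad E=\langle p_{t+1},u_t\rangle-H(p_{t+1})\ge0.$$
Identity (1) at $(p_{t+1},u_t)$ gives
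$$\Phi(u_t)-\Psi(p_{t+1})=E+\beta K.$$
Identity (1) at $(p_{t+1},u_{t+1})$, followed by (3), gives
$$
\begin{aligned}
\Phi(u_{t+1})-\Psi(p_{t+1})
&=(1-\eta)E+\eta\big(\langle p_{t+1},a_t\rangle-H(p_{t+1})\big)\\
&\le(1-\eta)E+\eta\beta_cK\\
&\le\kappa(E+\beta K).
\end{aligned}
$$
Therefore
$$\Phi(u_{t+1})\le\kappa\,\Phi(u_t)+(1-\kappa)\Psi(p_{t+1}).$$
Since $\kappa\le1$ and $\Psi\le v$, we obtain $\Delta(u_{t+1})\le\kappa\Delta(u_t)$. The KL bound follows from (5). ∎

#### A.2.3 Convergence in Norm

*Proof of the upper bounds in Theorem 4.2(a).* Lemma A.1 and Theorem 4.3(a) give the displayed inequalities. The vectors $u_t\in\mathcal A$ lie in a sublevel set of $\Phi$, so they are bounded. Any limit point $a$ satisfies $F(p^*,a)\le\Phi(a)=v$. It is thus a best response to $p^*$, and equals $a^*$. Hence $h_t:=u_t-a^*\to0$.

Let $\|\cdot\|$ be the norm of $L^2(p^*)$, and put $w_t=p_t/p^*-1$. Condition (4), applied at $p_t$ and at $p^*$, gives
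$$\mathbb E_{p^*}\big[(1+w_t)(e^{h_{t+1}}-1)\big]\le0,\qquad \mathbb E_{p^*}\big[e^{-h_{t+1}}-1\big]\le0.$$
Adding these and using Cauchy–Schwarz,
$$
\begin{aligned}
\|h_{t+1}\|^2&\le\mathbb E_{p^*}\big[e^{h_{t+1}}+e^{-h_{t+1}}-2\big]\\
&\le-\mathbb E_{p^*}\big[w_t(e^{h_{t+1}}-1)\big]
\le\|w_t\|\,\|h_{t+1}\|\,e^{\|h_{t+1}\|_\infty}.
\end{aligned}
$$
Since $1+w_t=e^{h_t/\beta}/\mathbb E_{p^*}[e^{h_t/\beta}|s]$, a Taylor expansion gives
$$w_t=\beta^{-1}\big(h_t-\mathbb E_{p^*}[h_t|s]\big)+O(\|h_t\|^2).$$
Conditional centering does not increase the norm. So, for a constant $C$ and all large $t$,
$$\|h_{t+1}\|\le\beta^{-1}\|h_t\|\exp\big(C\|h_t\|+C\|h_{t+1}\|\big).$$
As $h_t\to0$ and $\beta>1$, the norms eventually decay geometrically and are summable. The product of the exponential factors is then bounded. Hence $\|h_t\|$ and $\|w_t\|$ are $O(\beta^{-t})$, and the claim follows because $\Omega$ is finite. ∎

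### A.3 Sharpness of the Threshold

#### A.3.1 The Binary Game

Consider the unrestricted binary game with positive reference. The classifier's best response is the label posterior. In terms of the logits $f(z)=\log\frac{q(1|z)}{q(-1|z)}$, one undamped round is the real-analytic map
$$T(f)(z)=-\frac{f(z)}{\beta}+\log\frac{\sum_{s:y_s=1}\rho(s)r(z|s)/Z_s(f)}{\sum_{s:y_s=-1}\rho(s)r(z|s)/Z_s(f)},\tag{6}$$
where
$$Z_s(f)=\sum_z r(z|s)\big(1+e^{-y_sf(z)}\big)^{1/\beta}.$$
The equilibrium logit vector $f^*$ is finite and is the unique fixed point of $T$.

*Proof of sharpness in Theorem 4.2(a).* Take two equally likely seeds with opposite labels, two texts, a uniform reference, and $f_0=(M,-M)$ with $M>0$. By symmetry the two normalizers agree, so $f_t=(-1/\beta)^tf_0$ and $f^*=0$. This attains the norm rate, because $\|u_t-a^*\|_\infty\ge\|f_t\|_\infty/2$.

With $m=\beta^{-t}M$,
$$\Delta(u_t)=\beta\log\frac{(1+e^m)^{1/\beta}+(1+e^{-m})^{1/\beta}}2-\log2=m+O(1).$$
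Thus $\Delta(u_t)/\Delta(u_0)\to\beta^{-t}$ as $M\to\infty$. ∎

*Proof of Theorem 4.2(b).* The last term of (6) does not depend on $z$. Hence
$$f_t(z)-f_t(z')=(-1/\beta)^t\big(f_0(z)-f_0(z')\big).$$
If $\beta\le1$ and $f_0(z)\ne f_0(z')$, this has no finite limit. ∎

For part (c), we follow the measure-zero argument of Lee et al. (2016), which rests on the following result.

**Theorem A.2 (Center-stable manifold theorem; Shub, 1987, Theorem III.7).** *Let $T$ be a smooth local diffeomorphism near a fixed point $f^*\in\mathbb R^n$. Let $d$ be the number of eigenvalues of $DT(f^*)$ of modulus at most one, counted with multiplicity. There are a neighborhood $U$ of $f^*$ and an embedded $C^1$ disc of dimension $d$ that contains every point whose forward orbit stays in $U$.*

*Proof of Theorem 4.2(c).* The last term of (6) depends on $f$ only through the ratios of the $|\mathcal S|$ numbers $Z_s(f)$. Its Jacobian therefore has rank at most $|\mathcal S|-1<|\mathcal Z|$. So $DT(f^*)$ has the eigenvalue $-1/\beta$, whose modulus exceeds one.

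We next show that $DT(f^*)$ is invertible. Suppose $DT(f^*)\xi=0$, and let $q^*$ be the equilibrium classifier. In direction $\xi$, the derivatives of the loss vector and of the generator are
$$h(s,z)=-y_s\,q^*(-y_s|z)\,\xi(z),\qquad \dot p=\beta^{-1}p^*\big(h-\mathbb E_{p^*}[h|s]\big).$$
The label posterior has derivative zero, so the marginals of $\dot p$ satisfy $\dot p(y,z)=q^*(y|z)\dot p(z)$. The function $h$ depends only on $(y,z)$, and $\sum_yq^*(y|z)h(y,z)=0$. Consequently,
$$0=\langle\dot p,h\rangle=\beta^{-1}\mathbb E_\rho\mathrm{Var}_{p^*}(h|s).$$

Because $p^*$ is positive and both labels occur, $q^*(1|z)\xi(z)$ and $q^*(-1|z)\xi(z)$ are both constant in $z$. So is their sum $\xi$. If $\xi\ne0$, then $q^*$ is constant. In that case $p^*=r$, and the label posterior under $r$ is constant, contrary to assumption. Thus $\xi=0$.

The analytic function $\det DT$ is therefore not identically zero, so its zero set is null. Elsewhere, $T$ is a local diffeomorphism. Hence preimages of null sets under $T$ are null.

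The disc $W$ in Theorem A.2 has dimension below $|\mathcal Z|$, so it is null. Every orbit that converges to $f^*$ starts in $\bigcup_{t\ge0}T^{-t}(W)$, which is null. ∎

#### A.3.2 General Loss Classes

*Proof of Theorem 4.3(b).* Since $\mathcal A$ is bounded, $V(p)=H(p)+\beta\,\mathrm{KL}(p\|r)$ is continuous on $\mathcal P$. For $\xi\in\mathbb R^\Omega$, let $\mathcal M(\xi)$ be the set of maximizers over $\mathcal P$ of
$$\langle p,\xi\rangle-V(p)=\max_{a\in\mathcal A}F(p,\xi-a).$$
If $p\in\mathcal M(\xi)$ and $a\in\mathrm{BR}(p)$, then $p$ maximizes $F(\cdot,\xi-a)$. By (1),
$$p=G(\xi-a),\quad\text{and the maximum equals }\Phi(\xi-a).\tag{7}$$

Suppose that every $\mathcal M(\xi)$ is a singleton. Fix $p\in\mathcal P_+$. Let $\bar V$ be the convex envelope of $V$, and let $\xi$ be a subgradient of $\bar V$ at the relative interior point $p$. By compactness and Carathéodory's theorem, there is a convex combination $p=\sum_i\theta_ip^{(i)}$, with all $\theta_i>0$, such that $\bar V(p)=\sum_i\theta_iV(p^{(i)})$.

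The inequality $V(p')\ge\bar V(p)+\langle p'-p,\xi\rangle$ holds for all $p'$. Averaging shows that it is tight at each $p^{(i)}$. Each $p^{(i)}$ thus lies in $\mathcal M(\xi)$, so $\mathcal M(\xi)=\{p\}$.

For $a\in\mathrm{BR}(p)$, $p'\in\mathcal P_+$ and $a'\in\mathrm{BR}(p')$, (7) and (1) now give
$$F(p',\xi-a')\le\Phi(\xi-a)=F(p',\xi-a)+\beta\,\mathrm{KL}(p'\|p).$$
That is, $\langle p',a-a'\rangle\le\beta\,\mathrm{KL}(p'\|p)$. This implies $\beta_c\le\beta$, a contradiction.

So some $\mathcal M(\xi)$ contains distinct points $p,p'$. Choose $a\in\mathrm{BR}(p)$ and $a'\in\mathrm{BR}(p')$, and take the new reference $r'=G(\xi-a-a')$. Under $r'$, the generator's response to $a$ is $G(\xi-a')=p'$, and its response to $a'$ is $G(\xi-a)=p$. This is the required cycle. ∎

#### A.3.3 Damped Updates

*Proof of Proposition 4.5.* For $0\le k<n$, let
$$c_k=\frac{\eta(1-\eta)^k}{1-(1-\eta)^n},$$
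with $0^0=1$. Since $c_0-c_{n-1}\to\eta$, we can fix $n\ge3$ with $c_0-c_{n-1}>\beta$.

Use one seed with label $1$, the text set $\mathbb Z/n\mathbb Z$, and a uniform reference. Identify a classifier with $q(1|\cdot)$. Let $\mathcal Q$ be the convex hull of the classifiers $g_i$ defined by
$$g_i(i)=1,\qquad g_i(i+1)=e^{-M},\qquad g_i(z)=\tfrac12\ \text{ otherwise}.$$
Put $b_i=-\log g_i$ and $u_t=\sum_{k<n}c_kb_{t-1-k}$. This sequence has period $n$ and satisfies $u_{t+1}=(1-\eta)u_t+\eta b_t$.

As $M\to\infty$, we have $u_t(t-k)=c_kM+O(1)$. Hence $p_t=G(u_t)$ satisfies $p_t(t)\to1$ and $e^Mp_t(t+1)\to0$. For large $M$ and $i\not\equiv t\pmod n$,
$$\mathbb E_{p_t}[g_i/g_t]\le\tfrac12+e^Mp_t(t+1)+2\big(1-p_t(t)\big)<1.$$
By Lemma A.1, $b_t$ is the unique best response to $p_t$. So $(u_t)$ follows (2), and $(p_t)$ is periodic and non-constant. ∎

### A.4 The Optimal Number of Training Calls

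*Proof of Theorem 4.4(a).* Apply Theorem 4.3(a), where now $\kappa=1/(1+\beta)$. Convexity of $-\log$ gives $a_{\bar q_N}\le u_N$. Since $\Phi$ is monotone, $\Delta(\bar q_N)\le\Delta(u_N)$. ∎

*Proof of Theorem 4.4(b).* As in classical oracle lower bounds (Nemirovski and Yudin, 1983), we arrange that each call reveals only one piece of the instance. Here that piece is one token of a hidden text. All implicit constants depend only on $\beta$, $N$ and $\varepsilon$.

**Construction.** Let $M$ be large, $B=(N+2)/\varepsilon$, and $m_j=M(1+\beta)^{-j}$. Set
$$n_j=\lceil Be^{m_j}\rceil\quad(1\le j\le N),\qquad n_{N+1}=\big\lceil e^{(1-\varepsilon/2)m_N/\beta}\big\rceil.$$
Use one seed with label $1$, the text set $\mathcal Z=\prod_{j=1}^{N+1}\{1,\dots,n_j\}$, and a uniform reference. Identify a classifier with $q(1|\cdot)$.

Draw $\sigma\in\mathcal Z$ uniformly. Let $j(z)$ be the length of the longest common prefix of $z$ and $\sigma$, and put $A_j=\{z:j(z)\ge j\}$. Since $\beta m_j=m_{j-1}-m_j$,
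$$
\begin{aligned}
\beta\log r(A_j)&=m_j-M+O(1)\qquad(0\le j\le N),\\
\beta\log r(\sigma)&=\tfrac\varepsilon2m_N-M+O(1).
\end{aligned}\tag{8}
$$
For $0\le k\le N+1$, define
$$g_k(z)=2^{-k}e^{-M}\cdot\begin{cases}e^{m_{j(z)}}&\text{if }j(z)<k,\\ 1&\text{if }j(z)\ge k.\end{cases}$$
These values lie in $(0,1)$. Let $\mathcal Q_k=\mathrm{conv}(g_0,\dots,g_k)$, which depends only on $\sigma_1,\dots,\sigma_k$. The class is $\mathcal Q=\mathcal Q_{N+1}$, and the start is $q_0=g_0\equiv e^{-M}$.

**Each call reveals one token.** Let $1\le k\le N$, and suppose $p(A_k)<e^{-m_k}$. We claim that $p$ has the same best responses in $\mathcal Q$ as in $\mathcal Q_k$.

Let $q$ be a best response in $\mathcal Q_k$. By (4), $\mathbb E_p[g_i/q]\le1$ for $i\le k$. Now let $i>k$. Outside $A_k$, we have $g_i\le g_k/2$. On $A_k$, we have $g_i\le2^{-k-1}e^{m_k-M}$ and $q\ge2^{-k}e^{-M}$. Therefore
$$\mathbb E_p[g_i/q]\le\tfrac12+\tfrac12e^{m_k}p(A_k)<1.$$
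By Lemma A.1, $q$ is a best response in $\mathcal Q$. Any other best response $q'$ has $\mathbb E_p[q'/q]=1$, so it puts no weight on any $g_i$ with $i>k$. This proves the claim.

Consider a simulated run, with the same internal randomness, in which call $k$ is answered from $\mathcal Q_k$. Its $k$-th query $p$ depends only on that randomness and on $\sigma_1,\dots,\sigma_{k-1}$. So $\mathbb E[p(A_k)]\le1/n_k$. By Markov's inequality, $p(A_k)\ge e^{-m_k}$ with probability at most $1/B$. The real and simulated runs thus coincide, except with probability $N/B$.

The simulated outputs depend on $\sigma$ only through its first $N$ tokens. By Markov's inequality again, $\hat p(\sigma)>B/n_{N+1}$ with probability at most $1/B$.

An element of $\mathcal Q\setminus\mathcal Q_N$ has positive weight on $g_{N+1}$, so $\sigma$ is its unique minimizer on $A_N$. Hence $\hat q\in\mathcal Q\setminus\mathcal Q_N$ with probability at most $1/n_{N+1}$, which is at most $1/B$ for large $M$.

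With probability at least $1-\varepsilon$, the real outputs therefore satisfy
$$\hat p(\sigma)\le B/n_{N+1},\qquad \hat q\notin\mathcal Q\setminus\mathcal Q_N.\tag{9}$$

**The classifier's error.** Here $\Phi(a_q)=\beta\log\sum_zr(z)q(z)^{-1/\beta}$. For $g=g_{N+1}$, (8) gives
$$\sum_{z\ne\sigma}r(z)g(z)^{-1/\beta}=O(1),\qquad r(\sigma)g(\sigma)^{-1/\beta}=\Theta\big(e^{\varepsilon m_N/(2\beta)}\big).\tag{10}$$
Every $q\in\mathcal Q$ has $q(\sigma)\le e^{-M}$. With (8) and (10), this shows that
$$v=\tfrac\varepsilon2m_N+O(1),\qquad \Delta(g)=O(1).$$
Every $q\in\mathcal Q_N$ is at most $e^{-M}$ on $A_N$. By (8),
$$\Delta(q)\ge(1-\varepsilon/2)m_N-O(1)\qquad(q\in\mathcal Q_N).\tag{11}$$

**The generator's error.** For any event $D$, the data-processing inequality gives
$$\mathrm{KL}(p\|p')\ge p(D)\log\frac1{p'(D)}-\log2.\tag{12}$$
By (5), $\mathrm{KL}(p^*\|G(a_g))=O(1)$. By (10), $G(a_g)$ gives mass $O(e^{-\varepsilon m_N/(2\beta)})$ to $\{z\ne\sigma\}$. Applying (12) to this event shows that $p^*(\sigma)=1-O(1/M)$.

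Now apply (12) to $\{\sigma\}$. Under (9),
$$
\begin{aligned}
\beta\,\mathrm{KL}(p^*\|\hat p)&\ge\beta\big(1-O(1/M)\big)\log\frac{n_{N+1}}B-O(1)\\
&=(1-\varepsilon/2)m_N-O(1).
\end{aligned}\tag{13}
$$

Finally, $\Delta(q_0)=M-v\le M$. For large $M$, the bounds (11) and (13) both exceed
$$(1-\varepsilon)m_N\ge(1-\varepsilon)(1+\beta)^{-N}\Delta(q_0).$$
So the claimed inequality holds with probability at least $1-\varepsilon$ over $\sigma$ and the algorithm's randomness. It therefore holds with at least that probability for some fixed $\sigma$. ∎
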